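# What a Free Predictor Is Worth: The Leading-Order Value of High-Dimensional Bayesian Optimization under Isotropic Kennedy–O'Hagan Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language models (LLMs) give Bayesian optimization (BO) a nearly free but imperfect predictor of an expensive objective. Existing guarantees bound the regret of particular algorithms and leave open how much the predictor adds. We answer this question to leading order for the Kennedy–O'Hagan model on the $d$-dimensional sphere, with fixed analytic isotropic kernels, unrestricted computation and $d\ll n\ll d^2$ real experiments. For an arbitrary predictor, we prove that the Bayes-optimal value of the final design equals the value of a simple Gaussian game. For a Gaussian process predictor, we solve the game, obtaining a one-dimensional variational formula that says when to follow the predictor and when to use experiments. The formula has a phase transition. Suppose the two kernels are proportional and experiments alone fall short of the maximum. Then unlimited predictor calls add nothing at leading order up to a critical correlation $r_c\in(0,1)$, and strictly help above it. For the RBF kernel with length-scale $\kappa^{-1/2}$, the transition exists exactly when $\kappa>1$, and $r_c^2\sim e/\log\kappa$ as $\kappa\to\infty$.

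## 1 Introduction

Scientific design problems often have many variables and allow few experiments. Chen et al. (2026) proposed LABO for this setting. It queries an LLM across the search space, corrects the predictions with a Kennedy–O'Hagan (KOH) discrepancy process, and uses a gate to decide when to run a real experiment. They report gains on tasks with up to 86 dimensions.

Two things remain unexplained. First, the available theory consists of regret upper bounds, and comparing two upper bounds cannot show that a predictor is useful. Second, the evidence is mixed. Judge et al. (2024) found that a cheap source needed surprisingly high correlation to give any advantage. Ahmad et al. (2026) report that standard multi-fidelity methods can lose to single-fidelity ones in high dimension. Either the algorithms or the problem itself could be responsible. This leads to our question:

> *If predictions are free and experiments are scarce, how good a design can the best algorithm find, and when is it better than the best design found without the predictor?*

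We study this question on the unit sphere of $\mathbb R^d$ with fixed analytic isotropic kernels, where the maximum of the objective has order $\sqrt d$. For $d\ll n\ll d^2$ experiments, we determine the optimal expected value of the final design up to $o(\sqrt d)$. The optimum is over all adaptive algorithms, with no limit on computation.

We make three contributions.

1. **Arbitrary predictors.** For every bounded predictor and every constraint on the final design, we reduce the problem to a game in which Gaussian vectors replace the experiments (Theorem 5.1).
2. **An exact formula.** When the predictor is also a Gaussian process (GP), we compute the limiting value and give a procedure that approaches it (Theorem 5.2).
3. **A critical correlation.** For proportional kernels on which experiments alone miss the maximum, the predictor helps at leading order if and only if its correlation exceeds a positive threshold. No imperfect predictor closes the gap (Theorem 5.3).

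## 2 Related Work

**BO with a cheap source.** Kandasamy et al. (2016) and Song et al. (2019) proved regret bounds for multi-fidelity GP optimization. Chen et al. (2026) give such a bound for their gate. The closest model to ours is that of Chen and Tong (2026), who treat predictions with correlation $r$ as free and reduce the constant in the GP-UCB bound through a factor that can approach $\sqrt{1-r^2}$. These results do not identify the optimal value.

**Optimization of isotropic random functions.** An isotropic GP on the sphere is a spherical spin glass, whose maximum $\mathsf{OPT}$ is known (Chen and Sen, 2017). Algorithms with orthogonal increments reach a possibly smaller value $\mathsf{ALG}$ (Subag, 2021; El Alaoui et al., 2021). Huang and Sellke (2021; 2023a) proved that algorithms Lipschitz in the random coefficients cannot do better. Benning and Döring (2026) analyze gradient span methods. Our optimizer falls outside these classes, since it may maximize the predictor globally and react discontinuously to data. Our formula has $\mathsf{ALG}$ and $\mathsf{OPT}$ as its two endpoints.

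**Techniques we borrow.** We track the Doob martingale of the output, as do Huang, Sellke and Sun (2026). We control its covariance by pinning, an idea from Montanari (2008), Raghavendra and Tan (2012) and Eldan (2020). Concentration through many nearly orthogonal copies is due to Subag (2024). Revealing Gaussian randomness gradually appears in Huang and Sellke (2023a).

## 3 Preliminary

**Kernels.** Let $\mathbb S$ and $\mathbb B$ be the unit sphere and ball of $\mathbb R^d$. A *profile* is a power series $\chi$ with nonnegative coefficients and $\chi(2)<\infty$, not depending on $d$. We write $\mathcal{GP}(\chi)$ for the centered GP with kernel $\chi(\langle x,y\rangle)$.

**Assumption 3.1 (KOH model with a free predictor).** The objective is $f_R=g+\delta$. Here $g=\rho f_L$ is the scaled LLM prediction, a bounded Borel function on $\mathbb S$, and $\delta\sim\mathcal{GP}(\xi)$ is independent of $g$. The optimizer knows $g$ and $\xi$. An experiment at any $x\in\mathbb S$ returns $f_R(x)$ plus independent $N(0,\sigma^2)$ noise, with $\sigma\ge0$ fixed and known.

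After $n$ adaptive experiments, the optimizer outputs a design $X$ in a given nonempty Borel set $K\subseteq\mathbb S$. Let
$$\mathrm{Val}_n(g,K)=\sup\mathbb E[f_R(X)\mid g],$$
where the supremum is over all randomized algorithms.

**Assumption 3.2 (Joint GP).** In addition, $g\sim\mathcal{GP}(\zeta)$ and $K=\mathbb S$. Then $f_R$ has profile $\xi_R=\zeta+\xi$, which we assume nonconstant.

**Single-fidelity benchmarks.** Call a function *admissible* if it is continuous, positive, nonincreasing and concave. The two benchmarks of Section 2 are
$$\mathsf{OPT}(\chi)=\inf_{\phi\text{ admissible}}\frac12\Big[\chi'(0)\phi(0)+\int_0^1\Big(\chi''\phi+\frac1\phi\Big)\Big],$$
$$\mathsf{ALG}(\chi)=\sup\Big\{\int_0^1\sqrt w\ :\ w\ge0,\ \int_0^q w\le\chi'(q)\text{ for all }q\in[0,1]\Big\}.$$
Without an argument, they refer to $\chi=\xi_R$.

## 4 Method

We build the design from the origin by orthogonal steps. The squared norm $q\in[0,1]$ of the current point measures how much of the design has been fixed. Experiments around that point reveal the gradient of $\delta$, whose variance per coordinate is $\xi'(q)$. Thus new experimental information becomes available as the optimizer commits.

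### 4.1 Modeling Experiments as a Game

Fix $k\ge2$ and $h:\mathbb S\to\mathbb R$. Put $s_0=\xi'(0)$ and $s_i=\xi'(i/k)-\xi'((i-1)/k)$ for $i\ge1$.

In round $i=0,\dots,k-1$ of the *frame game*, the player sees a fresh vector $G_i\sim N(0,s_iI_d)$. The player then chooses a unit vector $e_{i+1}$ orthogonal to $e_1,\dots,e_i$. With $x_i=(e_1+\dots+e_i)/\sqrt k$, the value of the game is
$$V_k(h)=\sup\mathbb E\big[h(x_k)+\langle G_0+\dots+G_{k-1},x_k\rangle\big].$$

### 4.2 Core Tool: Gating Schedules

Under Assumption 3.2, define the budget $B(q)=\zeta'(0)+\xi'(q)$. For $0\le a\le b\le1$, define
$$Q(a,b)=\inf_{\phi\text{ admissible on }[a,b]}\frac12\int_a^b\Big(\zeta''\phi+\frac1\phi\Big).$$
This is the gain, in units of $\sqrt d$, from a global search of the predictor that moves $q$ from $a$ to $b$.

A *gating schedule* consists of finitely many *LLM intervals* $[a_j,b_j]\subseteq[0,1]$ with disjoint interiors and union $\mathcal I$, together with a rate $v\ge0$ at which gradient variance is spent. The rate must vanish on $\mathcal I$ and satisfy $\int_0^qv\le B(q)$ for all $q$. We define
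$$\boxed{\ \mathsf H(\zeta,\xi)=\sup_{\text{schedules}}\Big\{\sum_jQ(a_j,b_j)+\int_{[0,1]\setminus\mathcal I}\sqrt{\zeta''(q)+v(q)}\,dq\Big\}.\ }$$
The expression in braces is the *value* of the schedule. A long search extracts more from the predictor, but it fixes part of the design without experimental feedback.

### 4.3 Optimization Workflow

**Algorithm 1 (outline; details are in Lemma B.1 and Appendix C).**

1. Divide $[0,1]$ into the LLM intervals of a schedule and cells of length $1/k$. Start at $m=0$.
2. At each grid point reached, estimate $\nabla\delta$ with $O(d)$ experiments. Add the new part of this gradient to a reserve.
3. On a block $[a,b]$, draw from the reserve a Gaussian vector $F$ with variance $\int_a^bv$ per coordinate. On an LLM interval, $F=0$.
4. Maximize $g(m+D)+\langle F,D\rangle$ over $|D|^2=b-a$, with $D$ orthogonal to the earlier directions, to $\nabla g(m)$ and to the sum of the earlier draws.
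5. Set $m\leftarrow m+D$ and repeat until $|m|=1$.

## 5 Theoretical Guarantee

The first theorem needs no regularity of the predictor. For a constant $\Lambda$, let
$$\bar g(x)=\sup_{y\in K}\{g(y)-\Lambda\sqrt d\,|x-y|\}.$$

**Theorem 5.1.** *Under Assumption 3.1, fix $\Lambda$ large enough in terms of $\xi$. There is $C=C(\xi,\Lambda)$, and for each $k\ge2$ there is $C_k=C_k(\xi,\Lambda,\sigma)$, such that for all $g$ and $K$,*
$$C_kd\le n\le d^2/C_k\quad\Longrightarrow\quad|\mathrm{Val}_n(g,K)-V_k(\bar g)|\le C\sqrt{d/k}.$$

**Theorem 5.2.** *Under Assumptions 3.1 and 3.2, if $n/d\to\infty$ and $n/d^2\to0$, then*
$$\frac{\mathbb E\,\mathrm{Val}_n(g,\mathbb S)}{\sqrt d}\longrightarrow\mathsf H(\zeta,\xi).$$

Without a predictor the limit is $\mathsf H(0,\xi_R)=\mathsf{ALG}$. The worth of the predictor is therefore $\mathsf H-\mathsf{ALG}$.

**Theorem 5.3.** *For all profiles with $\xi_R$ nonconstant, $\mathsf{ALG}\le\mathsf H\le\mathsf{OPT}$. Moreover:*

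*(a) $\mathsf H>\mathsf{ALG}$ if and only if some schedule with a single LLM interval has value above $\mathsf{ALG}$.*

*(b) If $\mathsf{ALG}<\mathsf{OPT}$ and $\xi$ is not affine, then $\mathsf H<\mathsf{OPT}$.*

*(c) Suppose $\mathsf{ALG}<\mathsf{OPT}$. Let $\zeta=r^2\xi_R$ and $\xi=(1-r^2)\xi_R$, so that $r\in[0,1]$ is the correlation between $g$ and $f_R$. There is $r_c\in(0,1)$ such that*
$$\mathsf H=\mathsf{ALG}\ \text{ for }r\le r_c,\qquad\mathsf{ALG}<\mathsf H<\mathsf{OPT}\ \text{ for }r_c<r<1.$$
*Also $r_c\ge M-\sqrt{M^2-1}$, where $M=\sup_{a<b}M(a,b)<\infty$ and*
$$M(a,b)=\Big((b-a)\int_a^b\xi_R''\Big)^{1/2}\Big/\int_a^b\sqrt{\xi_R''}.$$

The next result shows that broad exploration of the predictor is necessary for any such gain, and that polynomially many calls are enough.

**Proposition 5.4.** *Under Assumptions 3.1 and 3.2, suppose instead that $g$ is available only through point evaluations, with Gaussian noise of fixed variance.*

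*(a) With $o(d^2)$ evaluations of $g$ and $f_R$ in total, the expected value is at most $(\mathsf{ALG}+o(1))\sqrt d$.*

*(b) For each $\varepsilon>0$ and all large $d$, the value $(\mathsf H-\varepsilon)\sqrt d$ is attained with $O_\varepsilon(d)$ experiments and $d^{O_\varepsilon(1)}$ evaluations of $g$.*

**Remark 5.5.** Neither end of the budget range can be removed in general. If $n=o(d)$, Gaussian conditioning gives $\mathbb E\delta(X)\le\sqrt{n\xi(1)}$, so the value is $\sup_Kg+o(\sqrt d)$. If $\sigma=0$ and $\xi(t)=t^2$, then $d^2$ experiments determine $\delta$ and attain $\mathsf{OPT}$, which can exceed $\mathsf H$ by Theorem 5.3(b).

The proofs are in Appendices B–D.

## 6 Application to the RBF Kernel

The experiments of Chen et al. (2026) use the RBF kernel. On $\mathbb S$, the kernel $\exp(-\kappa|x-y|^2/2)$ has profile $e^{\kappa(t-1)}$. Fixing $\kappa$ keeps the length-scale proportional to the diameter of the domain, which is the scaling advocated by Hvarfner et al. (2024).

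**Corollary 6.1.** *Let $\xi_R(t)=e^{\kappa(t-1)}$, with proportional kernels as in Theorem 5.3(c). If $\kappa\le1$, then $\mathsf{ALG}=\mathsf H=\mathsf{OPT}=\sqrt\kappa$. If $\kappa>1$, then*
$$\mathsf{ALG}=2-e^{(1-\kappa)/2}<\mathsf{OPT},\qquad M^2=\tfrac\kappa4\coth\tfrac\kappa4.$$
*As $\kappa\to\infty$, we have $r_c^2\log\kappa\to e$ and $\mathsf{OPT}\sim\sqrt{\log\kappa}$, and $\mathsf H/\mathsf{OPT}\to r$ for each fixed $r$.*

For example, at $\kappa=2$ a free predictor with correlation $0.75$ adds nothing at leading order. On very rough objectives, experiments alone reach a vanishing fraction of the maximum, while the predictor secures a fraction $r$.

## 7 Conclusion

For isotropic KOH priors with $d\ll n\ll d^2$ experiments, a one-dimensional scheduling problem determines what a free predictor is worth. Broad exploration combined with selective experimentation is optimal, but it beats experiments alone only when the predictor is good enough. These conclusions concern the leading-order expected value under a correctly specified prior. A subcritical predictor may still help at lower order or when $n=O(d)$, and we do not claim that the global searches are computationally efficient.

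# Appendix

## A Tools

Constants $C$ depend only on the profiles and $\Lambda$. In Appendices B and C, $o(\cdot)$ refers to $d\to\infty$ with $k$ fixed.

Write $\xi(t)=\sum c_pt^p$ and $\Phi(x)=(\sqrt{c_p}\,x^{\otimes p})_p$, an element of the Hilbert sum $\mathcal H$ of the spaces of symmetric tensors. We realize $\delta(x)=W(\Phi(x))$ with $W$ an isonormal Gaussian process. This extends $\delta$ to $\mathbb B$, and we extend other GPs in the same way. The derivative $J(x):\mathbb R^d\to\mathcal H$ of $\Phi$ satisfies
$$J(x)^*\Phi(y)=\xi'(\langle x,y\rangle)y,\qquad J(x)^*J(y)=\xi'(\langle x,y\rangle)I+\xi''(\langle x,y\rangle)yx^\top.\tag{1}$$

We use Gaussian conditioning in the following form. Suppose orthonormal vectors $u_t$ are chosen as functions of the earlier values $z_s=W(u_s)$. Then the $z_t$ are i.i.d. standard normal, and for any bounded $\mathcal H$-valued function $\varphi$ of $z$,
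$$\mathbb E[W(\varphi)\mid z]=\sum_tz_t\langle u_t,\varphi\rangle.\tag{2}$$

**Lemma A.1 (Regularity).** *Let $f\sim\mathcal{GP}(\chi)$ and $L_j=\sup_{\mathbb B}\|\nabla^jf\|_{\rm op}$ for $j\le3$. Then $\mathbb E(L_j-C\sqrt d)_+^2\le C$.*

*Proof.* A standard Gaussian $p$-tensor with $p\ge1$ has expected injective norm at most $p\sqrt d$. Summing over $p$ and using $\chi(2)<\infty$ gives $\mathbb EL_j\le C\sqrt d$. Also, $L_j$ is a supremum of Gaussians with variance at most $C$, so the Borell–TIS inequality applies. ∎

**Lemma A.2 (Ground states; cited).** *Let $f\sim\mathcal{GP}(\chi)$.*

*(a) $\max_{\mathbb S}f/\sqrt d\to\mathsf{OPT}(\chi)$ in probability and in mean. For nonconstant $\chi$, the infimum defining $\mathsf{OPT}(\chi)$ is attained (Chen and Sen, 2017, Theorems 1–2).*

*(b) Suppose $\chi'(0)=0$, and fix $N$ and $\eta>0$. With probability tending to one, there are $N$ points of $\mathbb S$ with pairwise inner products in $[-\eta,\eta]$ at which $f\ge(\mathsf{OPT}(\chi)-\eta)\sqrt d$ (Huang and Sellke, 2023b, Corollary 1.7).*

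**Lemma A.3 (Sequential pinning).** *Let $z_1,\dots,z_n$ be independent standard Gaussian vectors, let $X\in\mathbb B$ be a function of them, and let $\epsilon>0$. On an extended space there are a filtration $(\mathcal G_t)_{t=0}^n$ and vectors $\tilde z_t$ such that:*

1. *$z_t$ and $\tilde z_t$ are $\mathcal G_t$-measurable, and $\tilde z_t$ is standard Gaussian and independent of $\mathcal G_{t-1}$;*
2. *$\mathrm{Cov}(X\mid\mathcal G_t)\preceq\epsilon I$ for every $t$;*
3. *$\mathbb E\sum_t|z_t-\tilde z_t|^2\le2/\epsilon$.*

*Proof.* In round $t$, first reveal $z_t$ (nothing if $t=0$). Then, while the conditional covariance of $X$ has top eigenvalue $\mu>\epsilon$, with unit eigenvector $e$, reveal a *pin* $\langle e,X\rangle+N(0,\mu)$. Let $\mathcal G_t$ be generated by everything revealed through round $t$.

By comparison with the best linear estimator, each pin moves the conditional mean of $X$ by at least $\mu/2$ in conditional mean square. The squared increments of this martingale have expected sum at most 1. So the expected number of pins is at most $2/\epsilon$. In particular every round ends, which gives (2).

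Each pin carries at most $\frac12\log2$ nats of conditional information about $z$. Let $\iota_t$ be the information about $z_{>t}$ in the pins of round $t$, given what precedes them. Then $\sum_t\iota_t\le1/\epsilon$. The chain rule and the independence of the $z_t$ give
$$I(z_{>t};\mathcal G_t)=I(z_{>t-1};\mathcal G_{t-1})-I(z_t;\mathcal G_{t-1})+\iota_t,\qquad I(z_{>0};\mathcal G_0)=\iota_0.$$
Summing yields $\sum_tI(z_t;\mathcal G_{t-1})\le1/\epsilon$.

Let $\tilde z_t$ be the image of $z_t$ under the optimal transport from its law given $\mathcal G_{t-1}$ to the standard Gaussian. This gives (1). Talagrand's (1996) inequality $W_2^2\le2\,\mathrm{KL}$ gives (3). ∎

## B Proof of Theorem 5.1

The function $h=\bar g$ is $\Lambda\sqrt d$-Lipschitz, and $h\ge g$ on $K$. Given $X\in\mathbb S$, choose $Y\in K$ with $g(Y)-\Lambda\sqrt d|X-Y|\ge h(X)-1$. Then
$$g(Y)+\delta(Y)\ge h(X)+\delta(X)-1-2(L_1-\Lambda\sqrt d)_+.$$
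By Lemma A.1, $|\mathrm{Val}_n(g,K)-\mathrm{Val}_n(h,\mathbb S)|\le C$. It remains to compare $\mathrm{Val}_n(h,\mathbb S)$ with $V_k(h)$. Since the predictor is known, an experiment amounts to a noisy evaluation of $\delta$.

Throughout, $P_i$ is the projection onto $\{e_1,\dots,e_i\}^\perp$.

### B.1 From the game to experiments

**Lemma B.1.** *There is $C'=C'(k,\xi,\sigma)$ such that, for all large $N$ and all $d\ge d_0(k,N)$,*
$$\mathrm{Val}_{2kNd}(h,\mathbb S)\ge V_k(h)-C'\sqrt{d/N}.$$

*Proof.* Fix a deterministic strategy. Enlarge $\mathcal H$ by orthogonal coordinates for the observation noise and for private Gaussian randomness.

**(i) Ideal observations.** Put $T_0=J(0)$ and $T_i=(J(x_i)-J(x_{i-1}))P_i$. For $j\le i$ we have $\langle x_i,x_j\rangle=j/k$ and $P_ix_j=0$. Hence (1) gives
$$T_i^*T_i=s_iP_i,\qquad T_j^*T_i=0\ \ (j<i),\qquad T_i^*\Phi(x_k)=s_i(x_k-x_i).$$
Extend $T_i/\sqrt{s_i}$ to an isometry $O_i$ on $\mathbb R^d$ by sending $\ker P_i$ to fresh private coordinates. If $s_i=0$, use private coordinates only. The $O_i$ have orthogonal ranges, and $O_i^*\Phi(x_k)=\sqrt{s_i}(x_k-x_i)$.

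**(ii) Approximation by experiments.** Let $x=x_i$ with $i<k$, and put $q=i/k$ and $\lambda=\sqrt{1-q}$. Take $N$ orthonormal bases of $x^\perp$ such that vectors from different bases have inner products in $[-1/N,1/N]$. Random bases work for large $d$. For each basis vector $e$, run experiments at $x\pm\lambda e\in\mathbb S$. Their difference gives $W(D_e)$, where
$$D_e=\frac{\Phi(x+\lambda e)-\Phi(x-\lambda e)}{2\lambda}+\text{a noise vector of squared norm at most }\sigma^2k.$$
Apart from the noise, the errors $D_e-J(x)e$ have Gram entries
$$\frac{\xi(q+\lambda^2t)-\xi(q-\lambda^2t)}{2\lambda^2}-\xi'(q)t,\qquad t=\langle e,e'\rangle.$$
These are at most $\xi'''(1)|t|^3$ in absolute value, and $\sum_{e'}|\langle e,e'\rangle|^3\le2$. So the Gram matrix has norm at most $2\xi'''(1)+\sigma^2k$. Consequently the operator $\hat Jc=N^{-1}\sum_e\langle c,e\rangle D_e$ is within $C'/\sqrt N$ of $J(x)$ in operator norm on $x^\perp$.

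**(iii) Whitening.** Replace $J$ by $\hat J$ in $O_i$. Project the result off the ranges of $\tilde O_0,\dots,\tilde O_{i-1}$, and let $\tilde O_i$ be the isometry in its polar decomposition. By induction, $\|\tilde O_i-O_i\|\le C'/\sqrt N$.

The algorithm can compute the vector $Z_i$ of values of $W$ on the columns of $\tilde O_i$. These vectors are exactly i.i.d. $N(0,I_d)$. Feed $G_i=\sqrt{s_i}Z_i$ to the strategy and output $x_k$. The play has the same law as in the game, and (2) gives
$$\mathbb E\delta(x_k)=\sum_i\mathbb E\langle Z_i,\tilde O_i^*\Phi(x_k)\rangle\ge\sum_i\mathbb E\langle G_i,x_k-x_i\rangle-C'\sqrt{d/N}.$$
Since $\mathbb E\langle G_i,x_i\rangle=0$, the lemma follows. ∎

### B.2 From experiments to the game

Let $d\le n=o(d^2)$ and fix an algorithm with output $X$. All errors below are uniform in $h$ and in the algorithm. We may take $\sigma=0$, since an algorithm can add noise itself, and we may take the algorithm deterministic.

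Apply Gram–Schmidt to the feature vectors of the queries to obtain $u_1,\dots,u_n$, and put $z_t=W(u_t)$. For a redundant query, take $u_t=0$ and a fresh Gaussian $z_t$. Then $u_t$ is a function of $z_{<t}$, $X$ is a function of $z$, and
$$\mathbb E\delta(X)=\mathbb E\sum_tz_t\langle u_t,\Phi(X)\rangle,\qquad\sum_t\langle u_t,\varphi\rangle^2\le\|\varphi\|^2\quad(\varphi\in\mathcal H).\tag{3}$$
We use nothing else about the algorithm.

Apply Lemma A.3 with $\epsilon=n^{-1/2}$. Set
$$m_t=\mathbb E[X\mid\mathcal G_t],\qquad\Delta m_t=m_t-m_{t-1},\qquad a_t=J(m_{t-1})^*u_t.$$

**Lemma B.2 (Linearization).** $\big|\mathbb E\delta(X)-\mathbb E\sum_t\tilde z_t\langle a_t,X\rangle\big|\le Cn^{1/4}$.

*Proof.* By (3) and Cauchy–Schwarz, replacing $z$ by $\tilde z$ costs at most $\sqrt{2\xi(1)/\epsilon}$. Define
$$\Psi_t=\mathbb E[\Phi(X)\mid\mathcal G_t]-\Phi(m_t),\qquad\Theta_t=\Phi(m_t)-\Phi(m_{t-1})-J(m_{t-1})\Delta m_t,$$
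and $\Psi_t^\circ=\Psi_t-\mathbb E[\Psi_t\mid\mathcal G_{t-1}]$. Since $\tilde z_t$ is $\mathcal G_t$-measurable and centered given $\mathcal G_{t-1}$,
$$\mathbb E\,\tilde z_t\langle u_t,\Phi(X)\rangle=\mathbb E\,\tilde z_t\langle a_t,X\rangle+\mathbb E\,\tilde z_t\langle u_t,\Theta_t+\Psi_t^\circ\rangle.$$

We have $\|\Theta_t\|\le C|\Delta m_t|^2\le4C$ and $\sum_t\mathbb E|\Delta m_t|^2\le1$. Splitting at $|\tilde z_t|=\sqrt{2\log n}$ shows that the $\Theta_t$ terms total at most $C\sqrt{\log n}$.

Next consider $y\mapsto\langle\Psi_{t-1},\Phi(y)\rangle$ on $\mathbb B$. Its second derivative in a unit direction $w$ is
$$\mathbb E\big[\xi''(\langle X,y\rangle)\langle X,w\rangle^2\mid\mathcal G_{t-1}\big]-\xi''(\langle m_{t-1},y\rangle)\langle m_{t-1},w\rangle^2.$$
Both $\langle X,y\rangle$ and $\langle X,w\rangle$ have conditional variance at most $\epsilon$, so Taylor's theorem bounds this by $C\epsilon$ in absolute value. Hence $|\langle\Psi_{t-1},\Theta_t\rangle|\le C\epsilon|\Delta m_t|^2$.

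Also $\mathbb E[\Psi_t\mid\mathcal G_{t-1}]=\Psi_{t-1}-\mathbb E[\Theta_t\mid\mathcal G_{t-1}]$, so
$$\mathbb E\|\Psi_t^\circ\|^2\le\mathbb E\|\Psi_t\|^2-\mathbb E\|\Psi_{t-1}\|^2+2\mathbb E\langle\Psi_{t-1},\Theta_t\rangle.$$
Since $\Psi_n=0$, the sum over $t$ is at most $C\epsilon$. By Cauchy–Schwarz, the $\Psi_t^\circ$ terms total at most $C\sqrt{n\epsilon}$. ∎

**Extracting a frame.** Start with $\ell=0$. At each time $t=0,\dots,n$, while $\ell<k-1$ and $|P_\ell m_t|\ge k^{-1/2}$, choose a unit vector $e_{\ell+1}$ in the range of $P_\ell$ with $\langle e_{\ell+1},m_t\rangle=k^{-1/2}$, and increase $\ell$. Let $\ell_t$ be the count after time $t$. After time $n$, complete the frame to $k$ vectors, choosing the new ones with $\langle e_i,X\rangle\ge0$.

Let $\omega=\max_t\max_{i\le\ell_t}|\langle e_i,m_t\rangle-k^{-1/2}|$. Each $e_i$ is chosen at a stopping time, so Doob's inequality gives $\mathbb E\omega^2\le4k\epsilon$. The selection rule gives
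$$|m_t|^2\le(\ell_t+1)/k+2k\omega.\tag{4}$$
Since $m_n=X$ has norm 1, it follows that $\langle X,x_k\rangle\ge1-1/k-3k\omega$. Therefore
$$\mathbb E|X-x_k|^2\le2/k+o(1).\tag{5}$$

**Lemma B.3 (Variance budget).** *Let $\tau_\ell=\xi'(\ell/k)+\xi''(1)/k$. There are $\mathcal G_{t-1}$-measurable vectors $b_t$ with*
$$\sum_{s\le t}b_sb_s^\top\preceq\tau_{\ell_{t-1}}I\ \text{ for all }t,\qquad\mathbb E\sum_t|a_t-b_t|^2=o(d).$$

*Proof.* **(i) The $a_t$ nearly obey the budget.** Let $A_t$ and $U_t$ be the matrices with columns $a_s$ and $J(m_{t-1})^*u_s$ respectively, for $s\le t$. By (3), $U_tU_t^\top\preceq J(m_{t-1})^*J(m_{t-1})$. With (1) and (4), this gives $\|U_t\|_F\le C\sqrt d$ and, for every orthogonal projection $P$,
$$\|PU_t\|_F^2\le\tau_{\ell_{t-1}}\operatorname{rank}P+C(k\omega d+1).\tag{6}$$

For $u=(u^{(p)})_p\in\mathcal H$ with $\|u\|\le1$, let $S_uw=(u^{(p)}[w])_{p\ge1}$ contract one slot of each tensor with $w$. The map $S_u$ has Hilbert–Schmidt norm at most 1. Telescoping tensor powers gives, for $y,y'\in\mathbb B$,
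$$|J(y)^*u-J(y')^*u|\le\sum_pp^2\sqrt{c_p}\,\|u^{(p)}[y-y']\|\le C\|S_u(y-y')\|.$$
The martingale $S_{u_s}(m_t-m_{s-1})$, for $t\ge s-1$, has terminal second moment at most $\epsilon$. By Doob's inequality, $\Omega=\max_t\|A_t-U_t\|_F$ satisfies $\mathbb E\Omega^2\le Cn\epsilon=o(d)$.

**(ii) Online projection.** Put $\Sigma_t=\tau_{\ell_{t-1}}I-\sum_{s<t}b_sb_s^\top$. Let $b_t$ be the point nearest to $a_t$ in the ellipsoid $\Sigma_t^{1/2}\mathbb B=\{b:bb^\top\preceq\Sigma_t\}$. This enforces the budget. With $\gamma_t=a_t-b_t$, the nearest-point property gives $\langle\gamma_t,b_t\rangle=(\gamma_t^\top\Sigma_t\gamma_t)^{1/2}$. Hence
$$\langle\gamma_t,b_t\rangle\ge0,\qquad\gamma_t\in\ker(\Sigma_t-b_tb_t^\top).$$

Consider the times $t_0<t\le t_1$ at which $\ell_{t-1}$ equals a given $\ell$. On this block the kernels above increase with $t$. Let $P$ project onto the last of them. Then $P\gamma_t=\gamma_t$, so $|Pa_t|^2\ge|Pb_t|^2+|\gamma_t|^2$ on the block. Moreover $\sum_{s\le t_1}|Pb_s|^2=\tau_\ell\operatorname{rank}P$.

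Let $A'$ have columns $b_s$ for $s\le t_0$ and $a_s$ for $t_0<s\le t_1$. We have shown that
$$\|PA'\|_F^2\ge\tau_\ell\operatorname{rank}P+\sum_{t_0<t\le t_1}|\gamma_t|^2.$$
Also $\|A'-U_{t_1}\|_F\le\Omega':=\Omega+(\sum_{s\le t_0}|\gamma_s|^2)^{1/2}$. Comparing with (6) yields
$$\sum_{t_0<t\le t_1}|\gamma_t|^2\le C(k\omega d+1)+C\sqrt d\,\Omega'+\Omega'^2.$$
Induction over the $k$ values of $\ell$ gives $\mathbb E\sum_t|\gamma_t|^2=o(d)$. ∎

Put $Y=\sum_t\tilde z_tb_t$. Then $\mathbb E|Y|^2\le Cd$ and $\mathbb E|Y-\sum_t\tilde z_ta_t|^2=o(d)$. Lemma B.2 therefore gives
$$\mathbb E\delta(X)=\mathbb E\langle Y,X\rangle+o(\sqrt d).\tag{7}$$

**Lemma B.4 (Simulation).** $V_k(h)\ge\mathbb E[h(x_k)+\langle Y,x_k\rangle]-\sqrt{\xi''(1)d/k}$.

*Proof.* The player draws a private vector $G'\sim N(0,\xi''(1)I/k)$, simulates the histories $\mathcal G_t$, and plays each $e_i$ when the frame rule selects it. After $\ell$ moves the player knows $\bar G=G'+G_0+\dots+G_\ell$.

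We maintain two properties. The simulated history has the correct law, and given $\mathcal G_{t-1}$,
$$\bar G\sim N(Y_{t-1},\Sigma_t),\qquad Y_{t-1}=\sum_{s<t}\tilde z_sb_s.$$
They hold for $t=1$ if $\mathcal G_0$ is sampled privately.

At step $t$, choose $c$ with $\Sigma_tc=b_t$. It exists and satisfies $c^\top\Sigma_tc\le1$, because $b_t\in\Sigma_t^{1/2}\mathbb B$. Set
$$\tilde z_t=\langle c,\bar G-Y_{t-1}\rangle+N(0,1-c^\top\Sigma_tc).$$
This is standard normal given $\mathcal G_{t-1}$. Conditioning on it changes the law of $\bar G$ to $N(Y_t,\Sigma_t-b_tb_t^\top)$. Sample the rest of $\mathcal G_t$ privately, from its law given $(\mathcal G_{t-1},\tilde z_t)$. Any new moves add fresh Gaussians to $\bar G$, which raises its conditional covariance to $\Sigma_{t+1}$. So both properties persist.

The Gaussians revealed while completing the frame are independent of $\mathcal G_n$. Thus $\mathbb E[G'+\sum_iG_i\mid\mathcal G_n]=Y$, and $x_k$ is $\mathcal G_n$-measurable. Removing $G'$ costs at most $\mathbb E|G'|$. ∎

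*Proof of Theorem 5.1.* By (5), (7), Lemma B.4 and the Lipschitz bound on $h$,
$$\mathrm{Val}_n(h,\mathbb S)\le V_k(h)+C\sqrt{d/k}+o(\sqrt d).$$
This holds uniformly along every sequence with $d\le n=o(d^2)$. Hence the last term is at most $\sqrt{d/k}$ when $C_kd\le n\le d^2/C_k$ and $C_k$ is large. Lemma B.1 with $N$ large gives the opposite inequality. ∎

## C Proof of Theorem 5.2

For large $\Lambda$, Lemma A.1 gives $\mathbb E\sup|\bar g-g|\le C$. By Theorem 5.1, it suffices to show that $\mathbb EV_k(g)/\sqrt d$ approaches $\mathsf H$ as $d\to\infty$ and then $k\to\infty$. Values are 1-Lipschitz in $g$ for the supremum norm, so near-optimal strategies can be selected measurably from a countable family.

We may give the player the extension of $g$ to $\mathbb B$, since it can be sampled given $g$ on $\mathbb S$. The constant term of $g$ has mean zero, and its linear term can be merged into $G_0$. So from now on $g(0)=0$, $\nabla g(0)=0$, and $G_0+\dots+G_i$ has variance $B(i/k)$ per coordinate.

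For $m,m+D\in\mathbb B$, put
$$\mathcal R(m,D)=g(m+D)-g(m)-\langle\nabla g(m),D\rangle.$$
By Lemma A.1, the Lipschitz constant of $\mathcal R$ has $L^2$ norm at most $C\sqrt d$, and is at most $C\sqrt d$ with probability tending to one.

For fixed $m$ with $|m|^2=a$, the process $\mathcal R(m,\cdot)$ on $m^\perp$ has covariance $\zeta(a+t)-\zeta(a)-\zeta'(a)t$, where $t=\langle D,D'\rangle$. Lemma A.2(a) and a change of variables give
$$\frac1{\sqrt d}\max_{D\perp m,\ |D|^2=b-a}\mathcal R(m,D)\longrightarrow Q(a,b).\tag{8}$$
In particular $Q$ is continuous.

Now add $\langle F,D\rangle$, with $F\sim N(0,sI)$ independent. The limiting normalized maximum is then at most
$$\Gamma(a,b,s)=\min\Big\{Q(a,b)+\sqrt{s(b-a)},\ \sqrt{(b-a)(s+\zeta'(b)-\zeta'(a))}\Big\}.$$
The second bound comes from a constant $\phi$ in Lemma A.2(a). We set $\Gamma=0$ for $b<a$.

### C.1 Upper bound

**Lemma C.1 (One step).** *Let $g$ and $m\in\mathbb B$ be $\mathcal G$-measurable, and let $F\sim N(0,sI)$ be independent of $\mathcal G$, with $s\le B(1)$ fixed. Let $m'\in\mathbb B$ satisfy $\mathbb E[m'\mid\mathcal G]=m$ and $\mathrm{Cov}(m'\mid\mathcal G)\preceq\epsilon I$, where $\epsilon\to0$. Then*
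$$\mathbb E[g(m')-g(m)+\langle F,m'-m\rangle]\le\sqrt d\,\mathbb E\,\Gamma(|m|^2,|m'|^2,s)+o(\sqrt d).$$

*Proof.* With $D=m'-m$, the left side equals $\mathbb E[\mathcal R(m,D)+\langle F,D\rangle]$.

**(i) Rounding.** Fix $\eta>0$. Round $m$ to a point $\hat m$ of a fixed net of size $(C/\eta)^{d+1}$, with $|\hat m|\in\eta\mathbb Z$, $|\hat m|\le|m|$ and $|\hat m-m|\le2\eta$. Project $D$ onto $\hat m^\perp$. Shrink the result as little as possible to obtain $\hat D$ with $|\hat D|\in\eta\mathbb Z$ and $|\hat m|^2+|\hat D|^2\le1$.

We have $|m|^2+|D|^2\le1+2|\langle m,D\rangle|$ and $\mathbb E[DD^\top\mid\mathcal G]\preceq\epsilon I$. It follows that
$$\mathbb E|D-\hat D|^2\le C\eta^2+o(1),\qquad\mathbb E[\hat D\hat D^\top\mid\mathcal G]\preceq\epsilon I.$$
Rounding therefore changes the left side by at most $(C\eta+o(1))\sqrt d$.

**(ii) Copies.** Take $N$ copies $(F^j,\hat D^j)$ that are independent given $\mathcal G$. The $F^j$ are i.i.d. and independent of $g$. For $j\ne l$ we have $\mathbb E\langle\hat D^j,\hat D^l\rangle^2\le\epsilon$. So with probability $1-o(1)$, all these inner products lie in $[-1/N,1/N]$.

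For a fixed net point $y$, define
$$S(y)=\sup\frac1N\sum_j\Big[\mathcal R(y,D^j)+\langle F^j,D^j\rangle-\sqrt d\,\Gamma(|y|^2,|y|^2+|D^j|^2,s)\Big].$$
The supremum is over $D^j\perp y$ with $|D^j|\in\eta\mathbb Z$, $y+D^j\in\mathbb B$, and pairwise inner products in $[-1/N,1/N]$. Note that $S(y)\ge0$.

Maximizing each term separately over the finitely many radii gives $\mathbb ES(y)=o(\sqrt d)$. This is uniform in $y$ by rotation invariance. Each Gaussian in the supremum has variance at most $C/N$, by near-orthogonality. Borell–TIS and a union bound over the net give
$$\mathbb E\max_yS(y)\le C\sqrt{d\log(C/\eta)/N}+o(\sqrt d).$$

Apply this to $y=\hat m$ and the copies. The exceptional event contributes $o(\sqrt d)$ by Cauchy–Schwarz. Let $d\to\infty$, then $N\to\infty$, then $\eta\to0$, using the continuity of $\Gamma$. ∎

Fix a strategy that is deterministic given $g$. Split $G_0$ into $k$ i.i.d. pieces. The game's Gaussians then form a sequence $F_1,\dots,F_{2k-1}$ with variances $\nu_t\le C/k$.

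Apply Lemma A.3 conditionally on $g$, with $X=x_k$ and $\epsilon=d^{-1/2}$. Write $\tilde F_t$ for the resulting modification of $F_t$, and $m_t=\mathbb E[X\mid\mathcal G_t]$. Up to $o(\sqrt d)$, the expected payoff is
$$\mathbb Eg(m_0)+\sum_t\mathbb E\big[g(m_t)-g(m_{t-1})+\langle\tilde F_t,m_t-m_{t-1}\rangle\big].$$

Let $\alpha_t=\max_{s\le t}|m_s|^2$, so that $\alpha_{2k-1}=1$. Since $|m_t|^2\ge|m_s|^2+2\langle m_s,m_t-m_s\rangle$, we have $\alpha_t-|m_t|^2\to0$ in probability. Bound $g(m_0)=\mathcal R(0,m_0)$ by (8), after rounding its radius, and bound the other terms by Lemma C.1. The normalized payoff is at most
$$\mathbb E\Big[Q(0,\alpha_0)+\sum_t\Gamma(\alpha_{t-1},\alpha_t,\nu_t)\Big]+o(1).\tag{9}$$

Suppose $F_t$ is $G_i$ or a piece of it. Then $x_i$ is $\mathcal G_{t-1}$-measurable and $\langle X,x_i\rangle=|x_i|^2=i/k$. Hence $|m_{t-1}|^2\ge i/k$, and
$$\nu_1+\dots+\nu_t\le B(\alpha_{t-1}).$$

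This lets us build a schedule from each realization. Its LLM intervals are $[0,\alpha_0]$ and those $[\alpha_{t-1},\alpha_t]$ whose length $\Delta_t$ exceeds $k^{-1/2}$. On the other intervals of positive length, set $v=\nu_t/\Delta_t$.

On a long interval, $\Gamma\le Q+\sqrt{\nu_t\Delta_t}\le Q+Ck^{-1/4}\Delta_t$. On a short interval,
$$\Gamma\le\Delta_t\sqrt{v+\zeta''(\alpha_t)}\le\int_{\alpha_{t-1}}^{\alpha_t}\sqrt{\zeta''+v}+Ck^{-1/4}\Delta_t.$$
So (9) is at most $\mathsf H+Ck^{-1/4}+o(1)$.

### C.2 Lower bound

**Lemma C.2 (Uniform steps).** *Fix $a<b$, $s\ge0$ and $\eta>0$, and put $\Delta=b-a$. With probability tending to one over $g$, the following holds for every $m$ with $|m|^2=a$ and every subspace $E\subseteq m^\perp$ of codimension at most $k+2$ in $\mathbb R^d$. With maxima over $D\in E$, $|D|^2=\Delta$:*

*(a) $\max\mathcal R(m,D)\ge(Q(a,b)-\eta)\sqrt d$;*

*(b) $\mathbb E_F\max[\mathcal R(m,D)+\langle F,D\rangle]\ge\big(\sqrt{\Delta s+\Delta^2\zeta''(a)}-C\Delta^{3/2}-\eta\big)\sqrt d$, where $F\sim N(0,sI)$.*

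*Proof.* **(a)** For fixed $y$ with $|y|^2=a$, maximize $N^{-1}\sum_j\mathcal R(y,D^j)$ over $D^j\perp y$ with $|D^j|^2=\Delta$ and pairwise inner products in $[-1/N,1/N]$. By Lemma A.2(b), the mean of this maximum is at least $(Q(a,b)-o(1))\sqrt d$. The variances are at most $C/N$.

Fix $\eta'>0$ and take $N$ large. By Borell–TIS and a union bound, with probability tending to one the maximum exceeds $(Q(a,b)-\eta')\sqrt d$ at every point $y$ of an $\eta'$-net.

Given $m$ and $E$, take the maximizing tuple at the nearest net point. Its Gram matrix has norm at most 2, so $\sum_j\operatorname{dist}(D^j,E)^2\le2(k+2)$. Move each $D^j$ to a nearest vector of the same length in $E$, and replace $y$ by $m$. The average changes by at most $C(\eta'+\sqrt{k/N})\sqrt d$. Some term is at least the average, which proves (a).

**(b)** Suppose $\zeta''(a)>0$. Let $T$ be the compression of $\nabla^2g(m)/\sqrt{d\zeta''(a)}$ to $E$. For fixed $m$ and $E=m^\perp$, this is a GOE matrix, and its spectral law tends to the semicircle law $\mu$ on $[-2,2]$.

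The average of a 1-Lipschitz function over the eigenvalues is $O(1/d)$-Lipschitz in the underlying Gaussians. Fixed deviations therefore have probability $e^{-\Omega(d^2)}$. A union bound over a net, Lemma A.1 and eigenvalue interlacing make the convergence uniform in $m$ and $E$. Lemma A.1 also bounds $\|T\|$ uniformly.

For $\theta\in[0,1)$, let $p(x)=\sqrt{1-\theta^2}/(1-\theta x+\theta^2)$ on $[-2,2]$, extended to a positive bounded continuous function. Expanding in Chebyshev polynomials gives
$$\int p\,d\mu=\sqrt{1-\theta^2},\qquad\int p^2d\mu=1,\qquad\int xp^2d\mu=2\theta.$$
Write $F=\sqrt sZ$, and let $Z_E$ be the projection of $Z$ onto $E$. Take $D$ proportional to $p(T)Z_E$. Concentration of Gaussian quadratic forms gives
$$\frac1{\sqrt d}\,\mathbb E_Z\Big[\langle F,D\rangle+\tfrac12D^\top\nabla^2g(m)D\Big]\to\sqrt{s\Delta(1-\theta^2)}+\theta\Delta\sqrt{\zeta''(a)}.$$
The supremum over $\theta$ is $\sqrt{\Delta s+\Delta^2\zeta''(a)}$. The cubic Taylor remainder is at most $C\Delta^{3/2}\sqrt d$. If $\zeta''(a)=0$, take $D$ proportional to $Z_E$. ∎

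Fix a schedule and shrink its LLM intervals to have endpoints in $k^{-1}\mathbb Z$. By continuity of $Q$, the loss vanishes as $k\to\infty$. Divide the rest of $[0,1]$ into cells of length $1/k$, and write $\bar v(q)=\int_0^qv$.

The player draws a private $G'\sim N(0,\xi''(1)I/k)$. Using Brownian bridges, the player interpolates the sums $G'+G_0+\dots+G_i$ into a Brownian motion $\beta$. At the start of a block $[a,b]$, the path of $\beta$ is known up to time $B(a)+\xi''(1)/k$. This time is at least $\bar v(b)$, both for cells and for LLM intervals.

At the current point $m$, put $F=\beta(\bar v(b))-\beta(\bar v(a))$. Let $E$ be the orthogonal complement of the earlier $e_i$, of $\nabla g(m)$ and of $\beta(\bar v(a))$. Then $F$ is independent of $(g,m,E)$. Choose $D\in E$ with $|D|^2=b-a$ to maximize $\mathcal R(m,D)+\langle F,D\rangle$. Play $k(b-a)$ orthonormal vectors of $E$ whose sum is $\sqrt kD$.

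Later increments of $\beta$ are independent of $D$. So the expected payoff is at least
$$\sum_{\text{blocks}}\mathbb E[\mathcal R(m,D)+\langle F,D\rangle]-\mathbb E|G'|.$$
Apply Lemma C.2(a) on LLM intervals and Lemma C.2(b) on cells. The exceptional event costs $o(\sqrt d)$ by Lemma A.1. On a cell, with $s=\int_a^bv$, Jensen's inequality gives
$$\sqrt{\Delta s+\Delta^2\zeta''(a)}\ge\int_a^b\sqrt{\zeta''+v}-C\Delta^{3/2}.$$
The normalized payoff is therefore at least the value of the shrunken schedule minus $Ck^{-1/2}+o(1)$. Letting $k\to\infty$ and optimizing over schedules proves Theorem 5.2. ∎

## D Remaining Proofs

### D.1 Proof of Theorem 5.3

**A dual bound.** For any schedule, $w=\zeta''+v$ satisfies $\int_0^qw\le\xi_R'(q)$. For any positive $\phi$, the inequality $\sqrt w\le\frac12(w\phi+1/\phi)$ gives
$$\text{value}\le\frac12\int_0^1\Big(w\phi+\frac1\phi\Big)-\sum_j\Xi_\phi(a_j,b_j),\qquad\Xi_\phi(a,b)=\frac12\int_a^b\Big(\zeta''\phi+\frac1\phi\Big)-Q(a,b).\tag{10}$$
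A constant $\phi$ in the definition of $Q$ gives
$$Q(a,b)\le\Big((b-a)\int_a^b\zeta''\Big)^{1/2}\le\int_a^b\sqrt{\zeta''}+C(b-a)^{3/2}.\tag{11}$$

**The two benchmarks.** Let $c=\inf_{0<q\le1}\xi_R'(q)/q$. Let $q_*$ be a minimizer, with $q_*=0$ if $\xi_R'(0)=0$. Put $w_*=\max(\xi_R'',c)$ and $\phi_*=w_*^{-1/2}$. By convexity of $\xi_R'$, we have $w_*=c$ before $q_*$ and $w_*=\xi_R''$ after it. So $w_*$ is feasible for $\mathsf{ALG}$, and its constraint is tight on $[q_*,1]$.

The function $\phi_*$ is a positive mixture of indicators of intervals $[0,q]$ with $q\ge q_*$. Hence $\int w\phi_*\le\int w_*\phi_*$ for every feasible $w$. It follows that $\mathsf{ALG}=\int\sqrt{w_*}$, and that the first term of (10) is at most $\mathsf{ALG}$ when $\phi=\phi_*$. The schedule with no LLM interval and $v=w_*-\zeta''$ shows $\mathsf H\ge\mathsf{ALG}$. Theorem 5.2 and Lemma A.2(a) give $\mathsf H\le\mathsf{OPT}$.

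**(a)** For measurable $S\subseteq[0,1]$, let $\mathcal F(S)$ be the supremum of $\int_S\sqrt{\zeta''+v}$ over $v\ge0$ obeying the budget. Then $\mathcal F([0,1])=\mathsf{ALG}$. We show that $\mathcal F$ is submodular.

Changing the budget uniformly by $\eta$ changes $\mathcal F$ by at most $\sqrt\eta$, as one sees by deleting the first $\eta$ units of the mass of $v$. So we may assume $B(0)>0$. Then $v=0$ is a Slater point for the constraint in $C[0,1]$. Lagrange duality gives $\mathcal F(S)=\inf_\psi\mathcal D_S(\psi)$ over nonincreasing $\psi\ge0$, where $\psi(q)$ is the multiplier's mass on $[q,1]$ and
$$\mathcal D_S(\psi)=B(0)\psi(0)+\int_0^1B'\psi+\int_S\sup_{y\ge0}\big(\sqrt{\zeta''(q)+y}-y\psi(q)\big)dq.$$
The last integrand is nonincreasing in $\psi(q)$. Comparing integrands pointwise,
$$\mathcal D_{S\cap S'}(\psi_1\wedge\psi_2)+\mathcal D_{S\cup S'}(\psi_1\vee\psi_2)\le\mathcal D_S(\psi_1)+\mathcal D_{S'}(\psi_2).$$
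This proves submodularity. Applying it repeatedly to $S_j=[0,1]\setminus(a_j,b_j)$ gives
$$\text{value}-\mathsf{ALG}\le\sum_j\big[Q(a_j,b_j)+\mathcal F(S_j)-\mathsf{ALG}\big].$$
If the left side is positive, so is some summand. This proves (a).

**(b)** If $\zeta''$ is constant, the first inequality in (11) gives $\mathsf H=\mathsf{ALG}$. Otherwise $\zeta''$ is strictly increasing. By (11), a schedule whose LLM intervals are all shorter than $\eta$ has value at most $\mathsf{ALG}+C\sqrt\eta$. Fix $\eta$ so that this is below $\mathsf{OPT}$.

Now let a schedule have an LLM interval $[a,b]$ with $b-a\ge\eta$. For $q\in[a,b]$, we have $\int_0^qw\le\xi_R'(q)-(\xi'(q)-\xi'(a))$. Take $\phi$ to be the minimizer for $\mathsf{OPT}$. Its restrictions are admissible, so every $\Xi_\phi$ is nonnegative. Integrating by parts in (10),
$$\mathsf{OPT}-\text{value}\ge\Xi_\phi(a,b)+\frac12\int_a^b(\xi'(q)-\xi'(a))\,(-d\phi(q)).$$

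If $\phi$ is not constant on $[a,b]$, the integral is positive. If $\phi$ is constant there, then $\Xi_\phi(a,b)>0$. Indeed, subtracting a small multiple of $q-a$ from the best constant strictly lowers the functional defining $Q$, because $\zeta''$ is strictly increasing. The right side is thus continuous and positive on the compact set $\{b-a\ge\eta\}$. Its minimum is positive, which proves (b).

**(c)** Write $\mathsf H(r)$ for the value at correlation $r$. Given a predictor with correlation $r$, the optimizer can split it randomly into independent GPs with profiles $r'^2\xi_R$ and $(r^2-r'^2)\xi_R$, for any $r'<r$, and use only the first. By Theorem 5.2, $\mathsf H(r)$ is therefore nondecreasing, with $\mathsf H(0)=\mathsf{ALG}$ and $\mathsf H(1)=\mathsf{OPT}$.

It is also continuous. The term $\sum_jQ(a_j,b_j)$ is $r$ times a quantity bounded by $\sqrt{\xi_R'(1)}$. The functions $\zeta''$ and $B$ are uniformly continuous in $r$, and the deletion argument of (a) applies.

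Hence $\{r:\mathsf H(r)=\mathsf{ALG}\}=[0,r_c]$ with $r_c<1$. Part (b) gives $\mathsf H(r)<\mathsf{OPT}$ for $r<1$.

To bound $r_c$, note that $\phi_*\le(\xi_R'')^{-1/2}$ and that $y\mapsto r^2\xi_R''y+1/y$ decreases on this range. With (11),
$$\Xi_{\phi_*}(a,b)\ge\Big(\frac{1+r^2}2-rM(a,b)\Big)\int_a^b\sqrt{\xi_R''}.\tag{12}$$
This is nonnegative for $r\le M-\sqrt{M^2-1}$, and then (10) gives $\mathsf H=\mathsf{ALG}$. Finally, $M(a,b)^2\le4\xi_R''(b)/\xi_R''(b/2)$. This ratio is bounded on $(0,1]$, because $\xi_R''$ is a nonzero power series with nonnegative coefficients. ∎

### D.2 Proof of Proposition 5.4

**(a)** Realize $(g,\delta)$ on the direct sum of their feature spaces, and orthonormalize all queries there. The feature space of $\xi_R$ embeds isometrically in this sum. Projecting the $u_t$ onto it gives (3) with $f_R$ in place of $\delta$. Appendices B.2 and C.1, with zero predictor and profile $\xi_R$, then give the bound $\mathsf H(0,\xi_R)=\mathsf{ALG}$.

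**(b)** By adding noise, assume the evaluations of $g$ have noise variance $s>0$. Make $L=d^{p+1}$ evaluations, each at a point of maximal posterior variance. Let $\eta$ be the final maximal posterior variance, and let $\eta_p$ be the sum of the coefficients of $\zeta$ above degree $p$. Splitting the kernel matrix at degree $p$, as in Vakili et al. (2021), bounds the information gain:
$$L\log(1+\eta/s)\le(d+1)^p\log(1+L\zeta(1)/s)+L\eta_p/s.$$
So $\eta$ is arbitrarily small for large $p$ and then large $d$.

Let $\hat g$ be the posterior mean. The increments of $g-\hat g$ have no more variance than those of $g$. Dudley's inequality gives $\mathbb E\sup_{\mathbb S}|g-\hat g|\le C\sqrt{d\eta\log(C/\eta)}$.

Pair each experiment with an evaluation of $g$ and subtract, obtaining a noisy evaluation of $\delta$. Run a near-optimal algorithm for the predictor $\hat g$. It loses at most $2\mathbb E\sup|g-\hat g|+1$ against an optimizer who knows $g$. By Theorem 5.1 and Appendix C.2, $O_\varepsilon(d)$ experiments suffice. ∎

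### D.3 Proof of Corollary 6.1

Here $q_*=\min(1,1/\kappa)$. Direct integration gives the stated values of $\mathsf{ALG}$, and $M(a,b)^2=\frac\ell4\coth\frac\ell4$ with $\ell=\kappa(b-a)$. For $\kappa\le1$, a constant $\phi$ gives $\mathsf{OPT}\le\sqrt\kappa$. For $\kappa>1$, the minimizer $\phi$ satisfies $\mathsf{OPT}\ge\frac12\int(w_*\phi+1/\phi)\ge\mathsf{ALG}$. Equality would force $\phi=\phi_*$, which is not concave.

**(i) Long searches.** Let $\chi_\ell(t)=e^{-\ell}(e^{\ell t}-1-\ell t)$ and $\mathsf q(\ell)=\mathsf{OPT}(\chi_\ell)$. Then
$$Q(a,b)=r\,e^{\kappa(b-1)/2}\,\mathsf q(\kappa(b-a)).$$
We claim $\mathsf q(\ell)\sim\sqrt{\log\ell}$. The choice $\phi(t)=(1-t)\sqrt{\log\ell}+1/\ell$ gives the upper bound.

For the lower bound, note that $\phi(t)/(1-t)$ is nondecreasing for admissible $\phi$. Let $z$ be its value at $t_0=1-(\log\ell)/\ell$. The functional is at least
$$\frac z2\int_{t_0}^1(1-t)\chi_\ell''(t)\,dt+\frac1{2z}\int_0^{t_0}\frac{dt}{1-t}\ge\Big[\Big(1-\frac{1+\log\ell}\ell\Big)\log\frac\ell{\log\ell}\Big]^{1/2}.$$
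This proves the claim.

Adding the linear term back gives $\mathsf q(\kappa)\le\mathsf{OPT}\le\mathsf q(\kappa)+1$. Bounding the two parts of a schedule separately gives $r\,\mathsf q(\kappa)\le\mathsf H\le r\,\mathsf{OPT}+2$. Hence $\mathsf{OPT}\sim\sqrt{\log\kappa}$ and $\mathsf H/\mathsf{OPT}\to r$.

**(ii) Above the threshold.** Take the LLM interval $[0,1-1/\kappa]$, and $v=(1-r^2)\kappa^2$ afterwards. This is feasible because $1+u\le e^u$. Its value is at least $re^{-1/2}\mathsf q(\kappa-1)+\sqrt{1-r^2}$. For $r=(1+\gamma)\sqrt{e/\log\kappa}$ with fixed $\gamma>0$, this tends to $2+\gamma$, while $\mathsf{ALG}<2$.

**(iii) Below the threshold.** Let $r=(1-\gamma)\sqrt{e/\log\kappa}$ with fixed $\gamma\in(0,1)$. By Theorem 5.3(a), it suffices to consider one LLM interval.

Change variables to $u=\kappa(q-1)$ and $\tilde w=(\zeta''+v)/\kappa^2$. The budget implies $\int_{-\kappa}^u\tilde w\le e^u$. Let the interval be $[u_0,u_1]$, with length $\ell$. Apply $\sqrt{\tilde w}\le\frac12(\tilde w\phi+1/\phi)$ and integrate by parts. The choice $\phi=e^{-u/2}$ gives $\int_{-\kappa}^{u_0}\sqrt{\tilde w}\le2e^{u_0/2}$. The choice $\phi=e^{-\max(u,u_1+1)/2}$ gives
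$$\int_{u_1}^0\sqrt{\tilde w}\le\frac12\Big[e^{u_1}\phi(u_1)+\int_{u_1}^0\Big(e^u\phi+\frac1\phi\Big)\Big]\le2-e^{(u_1+1)/2}.$$
For the last step, replace the upper limit $0$ by $T$ and subtract $2e^{T/2}$. The result is nondecreasing in $T$ and equals $-e^{(u_1+1)/2}$ for $T\ge u_1+1$.

Adding the three pieces and using $u_0\ge-\kappa$,
$$\text{value}-\mathsf{ALG}\le e^{u_1/2}\big[r\,\mathsf q(\ell)-\sqrt e+4e^{-\ell/2}\big].$$
Since $\ell\le\kappa$, this is negative once $\ell\ge\ell_0(\gamma)$. For $\ell<\ell_0(\gamma)$, the quantity $M(a,b)$ is bounded and $r\to0$, so (10) and (12) rule out any gain for large $\kappa$. Hence $r_c^2\log\kappa\to e$. ∎
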